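\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\Large \textbf{Consistency of S-based multiple-set linear canonical analysis without unimodality}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We ask which loss functions make multiple-set linear canonical analysis with an S-estimator consistent at every elliptical law. This holds for all tuning constants if and only if the loss is subharmonic, which a bounded loss can be exactly in dimension at least three. With Tukey's biweight, however it is tuned, the method can report an almost exact linear relation between uncorrelated sets. A change in the tail of the biweight removes this defect. We obtain a high-breakdown test for mutual non-correlation that needs no density and no moments.

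\section{Introduction}

\noindent Let $K\geq 2$, and let $X=(X_1,\dots,X_K)$ be a random vector of $\mathcal X=\mathbb R^{p_1}\times\cdots\times\mathbb R^{p_K}$, a space of dimension $q=p_1+\cdots+p_K$. For a positive definite operator $G$ of $\mathcal X$ with block diagonal part $f(G)$, put
\[
\T(G)=f(G)^{-1/2}\,G\,f(G)^{-1/2}-\I .
\]
If $V$ is the covariance operator of $X$, or a multiple of it, the multiple-set linear canonical analysis (MSLCA) of $X$ is the spectral analysis of $T=\T(V)$ (see \cite{nkiet}). The eigenvalues $\rho_1\geq\cdots\geq\rho_q>-1$ of $T$ are the canonical coefficients. They all vanish when the sets are mutually uncorrelated, whereas a value of $\rho_q$ near $-1$ signals an almost exact linear relation between the sets.

Djemby Bivigou and Nkiet \cite{source} made this method robust by estimating $V$ with an S-estimator, built from a bounded loss $\xi$ with derivative $\psi$. They assume an elliptical density that decreases away from its centre. The classical estimator and the classical test for mutual non-correlation \cite{nkiet} need no such monotonicity. The assumption excludes, for instance, a spherical core surrounded by a spherical shell of outliers. We therefore ask whether the robust analysis can find correlation in an elliptical law that has none, and which losses prevent this.

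Equivariance forces a scatter functional to be proportional to $V$ at an elliptical law (e.g., \cite{nordhausen}), but only if the functional is uniquely defined there. For S-functionals, Davies \cite{davies} proved uniqueness at unimodal elliptical laws. Tatsuoka and Tyler \cite{tatsuoka} extended it to some unimodal laws that are not elliptical. Later work keeps unimodality or takes uniqueness as a hypothesis (\cite{lgr}; see also \cite{martin} for a related functional). Some M-estimators with unbounded loss need no unimodality \cite{kent}, but their breakdown point is of order $1/q$. For a univariate location, Freedman and Diaconis \cite{freedman} showed that the biweight can be inconsistent at symmetric multimodal laws, and Mizera \cite{mizera} showed that suitable tuning restores consistency.

We show that no tuning rescues the biweight in MSLCA. A loss gives consistency at every elliptical law and for every tuning exactly when $t^{q-1}\psi(t)$ is nondecreasing, that is, when $x\mapsto\xi(\|x\|)$ is subharmonic. In that case even the population estimating equations have no root with a wrong shape. To our knowledge, no S-estimator was previously known to be consistent on the whole elliptical family. The estimator is defined in Section 2, and the results on consistency are stated in Section 3. Section 4 deals with mutual non-correlation. The remaining sections contain the proofs.

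\section{Estimation of MSLCA in the full elliptical model}

\noindent We say that $X$ is elliptical if:

\medskip
\noindent $(\mathscr B_1)$: $X=\mu_0+V^{1/2}RU$, where $V$ is positive definite, $U$ is uniform on the unit sphere of $\mathcal X$, and $R>0$ is independent of $U$.
\medskip

\noindent No density or moment is required, and the target is $T=\T(V)$. Throughout the paper the loss satisfies:

\medskip
\noindent $(\mathscr B_2)$: $\xi:[0,\infty)\to[0,1]$ has a continuous derivative $\psi$, $\xi(0)=\psi(0)=0$, $\xi(t)\to1$ as $t\to\infty$, and $t\psi(t)$ is bounded;

\medskip
\noindent $(\mathscr B_3)$: for some $c_0\in(0,\infty]$, $\xi$ is strictly increasing on $[0,c_0)$ and equal to $1$ on $[c_0,\infty)$.
\medskip

\noindent After normalization, the losses of \cite{source} satisfy these conditions with $c_0<\infty$. Fix a tuning constant $b_0\in(0,1)$, define $t_0$ by $\xi(t_0)=b_0$, and put
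\[
L_P(\mu,G)=\int\xi\big(\|G^{-1/2}(x-\mu)\|\big)\,dP(x).
\]
A pair $(\mu,G)$, with $G$ positive definite, is \emph{feasible} at $P$ if $L_P(\mu,G)\leq b_0$. It is a \emph{solution} if it minimizes $\det G$ among feasible pairs. A solution has $L_P=b_0$ and minimizes $L_P$ among pairs with the same determinant, since a pair with $L_P<b_0$ can be shrunk. Put $Y=G^{-1/2}(X-\mu)$, with $X\sim P$, and $w(t)=\psi(t)/t$. Differentiating $\E\,\xi(\|e^{sH}Y+sm\|)$ at $s=0$, for $m\in\mathcal X$ and $\tr H=0$, shows that a solution satisfies
\begin{equation}\label{eq}
\E\big[w(\|Y\|)Y\big]=0,\quad
\E\Big[w(\|Y\|)\Big(YY^\top-\frac{\|Y\|^2}{q}\I\Big)\Big]=0,\quad
\E\,\xi(\|Y\|)=b_0,
\end{equation}
the integrands being $0$ at $Y=0$. Any pair satisfying (\ref{eq}) is called a \emph{root}.

The S-estimator $(\widetilde\mu_n,\widetilde V_n)$ is a solution at the empirical law of an i.i.d.\ sample $X^{(1)},\dots,X^{(n)}$. It exists almost surely for large $n$ (Lemma 1). As in \cite{source}, we put $\widetilde T_n=\T(\widetilde V_n)$, denote its eigenvalues by $\widetilde\rho_{1.n}\geq\cdots\geq\widetilde\rho_{q.n}$, and use the test statistic $\widetilde S_n=\frac12\tr\widetilde T_n^2$.

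To break ties, we transform the sample by an independent uniform orthogonal operator, select a solution measurably, and transform back. The law of $\widetilde V_n$ is then orthogonally invariant when $P$ is spherical. The positive results below hold for any selection.

We call a law \emph{regular} if it is spherical about $0$ and has a positive $C^\infty$ density and moments of all orders. At a regular law $T=0$, and the classical theory of \cite{nkiet} applies.

\section{Consistency}

\noindent\textbf{Theorem 3.1.} \textsl{Suppose that $t^{q-1}\psi(t)$ is nondecreasing. Then, under $(\mathscr B_1)$, every root $(\mu,G)$ has $G$ proportional to $V$, and $\widetilde T_n\to T$ almost surely. If $t^{q-1}\psi(t)$ is also strictly increasing on $[0,t_0]$, the root is unique and $\mu=\mu_0$.}

\bigskip

\noindent In the opposite direction, we have:

\bigskip

\noindent\textbf{Theorem 3.2.} \textsl{Suppose that at least one of the following conditions fails:}

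\smallskip
$(a)$ \textsl{$t^{q+1}\psi(t)$ is nondecreasing on $(0,\infty)$;}

$(b)$ \textsl{$t^{q-1}\psi(t)$ is nondecreasing on $(0,t_0)$.}
\smallskip

\noindent\textsl{Then there is a regular law at which no solution has $G$ proportional to $\I$, and at which $\widetilde S_n$ is bounded away from $0$ in probability.}

\bigskip

\noindent At such a law, a test that compares $n\widetilde S_n$ with a critical value bounded in probability rejects a true null hypothesis with probability tending to one. These results lead to two characterizations.

\bigskip

\noindent\textbf{Theorem 3.3.} $(i)$ \textsl{The estimator $\widetilde T_n$ is consistent at every elliptical law, for every $b_0\in(0,1)$, if and only if $t^{q-1}\psi(t)$ is nondecreasing. Such losses exist if and only if $q\geq3$.}

\noindent$(ii)$ \textsl{Suppose that the centre is known and that $\mu=\mu_0$ is imposed in the minimization. For any given $b_0$, $\widetilde T_n$ is consistent at every elliptical law with a positive density if and only if $t^{q+1}\psi(t)$ is nondecreasing.}

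\bigskip

\noindent For a single $b_0$ and an estimated centre, the necessary and the sufficient conditions agree on $(0,t_0)$, and their exponents differ by two beyond $t_0$. We do not determine the exact condition in that case.

Every loss of \cite{source} violates $(a)$. The resulting error can be as large as the range of $\rho_q$ allows.

\bigskip

\noindent\textbf{Theorem 3.4.} \textsl{Suppose that $t^q(1-\xi(t))\to0$ as $t\to\infty$, as is the case when $c_0<\infty$. For every $b_0\in(0,1)$ and $\varepsilon>0$, there is a regular law at which}
\[
\liminf_{n\to\infty}\,\mathbb P\big(\widetilde\rho_{q.n}<-1+\varepsilon\big)\geq1-\varepsilon .
\]

\noindent For $K=2$ we have $\widetilde\rho_{1.n}=-\widetilde\rho_{q.n}$, so two uncorrelated sets receive a first canonical correlation close to $1$.

For $q\geq3$, Theorem 3.1 applies to
\begin{equation}\label{ex1}
\xi(t)=1-(1+t^2)^{-\alpha},\qquad 0<\alpha\leq (q-2)/2 .
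\end{equation}
It also shows how to repair the biweight $\xi_B(t)=1-(1-t^2)_+^3$. The function $t^{q-1}\psi_B(t)$ increases up to $t_*=\sqrt{q/(q+4)}$, and we keep it constant from there on:
\begin{equation}\label{ex2}
(1+\delta_q)\,\psi(t)=
\begin{cases}
\psi_B(t), & t\leq t_*,\\
\psi_B(t_*)\,(t_*/t)^{q-1}, & t>t_*,
\end{cases}
\qquad \delta_q=\frac{32}{(q-2)(q+4)^2}.
\end{equation}
Here $\delta_q=t_*\psi_B(t_*)/(q-2)-(1-t_*^2)^3$ is the mass added to $\psi_B$. The new loss is therefore uniformly within $\delta_q/(1+\delta_q)$ of $\xi_B$, which is $0.02$ for $q=10$. Allowing $c_0=\infty$ does not lower the asymptotic breakdown point $\min(b_0,1-b_0)$; see the remark after Lemma 1.

\section{Mutual non-correlation}

\noindent Let $\mathscr H_0$ be the hypothesis that $V$ is block diagonal, and let $d=\sum_{\ell<k}p_kp_\ell$. Putting $\widetilde R_i=\|\widetilde V_n^{-1/2}(X^{(i)}-\widetilde\mu_n)\|$ and
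\[
\widehat\kappa_n=\frac{q(q+2)\;n^{-1}\sum_{i}\widetilde R_i^2\,\psi(\widetilde R_i)^2}
{\Big(n^{-1}\sum_{i}\big[\widetilde R_i^2\psi'(\widetilde R_i)+(q+1)\widetilde R_i\psi(\widetilde R_i)\big]\Big)^2},
\]
we have:

\bigskip

\noindent\textbf{Theorem 4.1.} \textsl{Suppose that $\psi$ is $C^1$ on $[0,\infty)$, that $t^2\psi'(t)$ is bounded, and that $(t^{q-1}\psi(t))'$ is nonnegative on $(0,\infty)$ and positive on $(0,t_0]$. Then, under $(\mathscr B_1)$, $\sqrt n(\widetilde T_n-T)$ has a centred normal limit. Under $\mathscr H_0$, $n\widetilde S_n/\widehat\kappa_n$ converges in distribution to $\chi^2_d$.}

\bigskip

\noindent This covers (\ref{ex1}) for every $b_0$, and (\ref{ex2}) for $q\geq4$ and $b_0\leq1/2$. The limit of $\widehat\kappa_n$ is the variance constant of Lopuha\"a \cite{lopuhaa}. It differs from the constant $\kappa_0$ of \cite{source}, in whose derivation the radial weight is not squared. What is new in Theorem 4.1 is that uniqueness and non-degeneracy hold for every law of $R$.

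The elliptical model forces all the sets to share one radius. We finally allow each set its own:

\medskip
\noindent $(\mathscr B_4)$: $X_k=\mu_{0k}+V_k^{1/2}R_kU_k$ for $1\leq k\leq K$, where $V_k$ is positive definite, $R_k>0$, $U_k$ is uniform on the unit sphere of $\mathbb R^{p_k}$, and $U_1,\dots,U_K,(R_1,\dots,R_K)$ are independent.
\medskip

\noindent The radii may depend on each other in any way. This model contains all elliptical laws satisfying $\mathscr H_0$, and also independent elliptical sets with different radial laws.

\bigskip

\noindent\textbf{Theorem 4.2.} \textsl{Suppose that $p=\min_kp_k\geq3$ and that $t^{p-1}\psi(t)$ is nondecreasing. Then, under $(\mathscr B_4)$, every root has $\mu=(\mu_{01},\dots,\mu_{0K})$ and $G=\operatorname{diag}(a_1V_1,\dots,a_KV_K)$ for some $a_k>0$. Moreover, $\widetilde T_n\to0$ almost surely.}

\section{Proof of Theorem 3.1}

\subsection{Two preliminary lemmas}

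\noindent The first lemma adapts the compactness argument of \cite{lopuhaa} to allow $c_0=\infty$.

\bigskip

\noindent\textbf{Lemma 1.} \textit{Let $P$ give zero mass to every hyperplane, and let $P_n\to P$ weakly. Solutions exist at $P$, and at $P_n$ for large $n$. They all lie in one compact set of pairs $(\mu,G)$ with $G$ positive definite. Every limit point of solutions at $P_n$ is a solution at $P$.}

\medskip

\noindent\textit{Proof.} Choose $c$ with $\xi(c)>b_0$. By Markov's inequality, the ellipsoid $\{x:\|G^{-1/2}(x-\mu)\|\leq c\}$ of a feasible pair has mass at least $\eta=1-b_0/\xi(c)>0$. There is $\delta>0$ such that all slabs of width $\delta$ have mass less than $\eta$, under $P$ and under $P_n$ for large $n$. Otherwise tightness and the portmanteau theorem would give a hyperplane of $P$-mass at least $\eta$. Hence the smallest eigenvalue of a feasible $G$ is bounded below.

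By tightness, a fixed pair $(0,a\I)$ is feasible for all these laws, so we may require $\det G\leq a^q$. This bounds the largest eigenvalue of $G$, and tightness then bounds $\mu$. The minimization thus takes place on a fixed compact set, where the functions $L_{P_n}$ are continuous and converge uniformly to $L_P$. So solutions exist, and their limit points $(\mu,G)$ are feasible at $P$.

If $(\mu',G')$ is a solution at $P$ and $s>1$, then $L_P(\mu',sG')<b_0$ by $(\mathscr B_3)$. This pair is feasible at $P_n$ for large $n$, whence $\det G\leq s^q\det G'$. Let $s\downarrow1$. \hfill$\square$

\medskip

\noindent\textit{Remark.} Let $\varepsilon<\min(b_0,1-b_0)$. At $(1-\varepsilon)P+\varepsilon Q$, a fixed pair $(0,a\I)$ is feasible whatever $Q$ is, and every feasible pair has $L_P\leq b_0/(1-\varepsilon)<1$. The same bounds then confine the solutions to a compact set that does not depend on $Q$.

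\medskip

The second lemma pairs the two ends of each chord through a point. This device comes from Newton's proof that an ellipsoidal shell exerts no attraction in its interior (see \cite{kellogg}).

\bigskip

\noindent\textbf{Lemma 2.} \textit{Let $U$ be uniform on the unit sphere of $\mathbb R^p$, $p\geq2$, and let $Y=m+rB^{-1/2}U$, with $r>0$ and $B$ positive definite. Let $\omega$ be positive and continuous on $(0,\infty)$, with $t\omega(t)$ bounded and $g(t)=t^p\omega(t)$ nondecreasing. Then}
\[
D:=\E\big[\omega(\|Y\|)\langle Bm,Y\rangle\big]\geq0 .
\]
\textit{If $D=0$, the following hold.}

\noindent$(i)$ \textit{The origin is strictly inside the ellipsoid carrying $Y$, and $g(\|y\|)$ takes the same value at both ends of every chord through the origin. In particular, $m=0$ if $g$ is strictly increasing.}

\noindent$(ii)$ \textit{Unless $B$ is proportional to $\I$,}
\[
\E\Big[\omega(\|Y\|)\Big(\langle Y,BY\rangle-\frac{\tr B}{p}\|Y\|^2\Big)\Big]<0 .
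\]

\noindent\textit{Proof.} Put $\gamma=r^2-\langle m,Bm\rangle$. For a unit vector $v$, put
\[
a=\langle v,Bv\rangle,\qquad \beta=\langle v,Bm\rangle,\qquad \Delta=\beta^2+a\gamma .
\]
When $\Delta>0$, the line $\{tv\}$ meets the ellipsoid at $t_\pm=(\beta\pm\sqrt\Delta)/a$.

With respect to surface measure, $Y$ has a density proportional to $1/\|B(y-m)\|$. At $y=t_\pm v\neq0$, the Jacobian of $y\mapsto y/\|y\|$ is
\[
\frac{|\langle v,B(y-m)\rangle|}{|t_\pm|^{p-1}\|B(y-m)\|}=\frac{\sqrt\Delta}{|t_\pm|^{p-1}\|B(y-m)\|}.
\]
The points of tangency satisfy $r^2+\langle Bm,y-m\rangle=0$, so they form a null set. Let $\sigma$ be the law of $U$. For bounded measurable $F$, the area formula gives
\begin{equation}\label{chord}
\E F(Y)=C\int_{\Delta>0}\frac{|t_+|^{p-1}F(t_+v)+|t_-|^{p-1}F(t_-v)}{\sqrt\Delta}\,d\sigma(v),
\end{equation}
where $C>0$ does not depend on $F$. Extend $g$ to an odd nondecreasing function on $\mathbb R$. Then
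\[
D=C\int_{\Delta>0}\frac{\beta\,\big(g(t_+)-g(-t_-)\big)}{\sqrt\Delta}\,d\sigma(v).
\]
The integrand is nonnegative, because $t_+-(-t_-)=2\beta/a$. Hence $D\geq0$.

Suppose that $D=0$. If $\gamma\leq0$, then on $\{\Delta>0\}$ we have $\beta\neq0$ and $t_+t_-=-\gamma/a\geq0$, so the integrand is positive. Therefore $\gamma>0$, and $t_-<0<t_+$ for every $v$. By continuity the integrand vanishes everywhere. Thus $g(t_+)=g(|t_-|)$ when $\beta\neq0$, and trivially when $\beta=0$. This proves $(i)$.

Since $g$ is monotone, this common value is also its value at $\sqrt{t_+|t_-|}=\sqrt{\gamma/a}$. Moreover, $t_++|t_-|=2\sqrt\Delta/a$. Put $\bar a=\tr B/p=\int a\,d\sigma$. By (\ref{chord}), the expectation in $(ii)$ equals
\[
C\int\frac{t_+g(t_+)+|t_-|\,g(|t_-|)}{\sqrt\Delta}\,(a-\bar a)\,d\sigma
=2C\int\frac{g(\sqrt{\gamma/a})}{a}\,(a-\bar a)\,d\sigma .
\]
The last integral is the covariance of $a$ with a strictly decreasing function of $a$. It is negative unless $a$ is constant. \hfill$\square$

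\subsection{Proof of the theorem}

\noindent By affine equivariance of the set of roots, take $\mu_0=0$ and $V=\I$. The function $g(t)=t^qw(t)=t^{q-1}\psi(t)$ is nondecreasing, hence positive on $(0,\infty)$ by $(\mathscr B_3)$. For a root $(\mu,G)$ we have $Y=m+RG^{-1/2}U$, with $m=-G^{-1/2}\mu$.

Apply Lemma 2 conditionally on $R$, with $B=G$ and $\omega=w$. The first equation of (\ref{eq}) says that the nonnegative variable $D$ has mean zero, so $D=0$ almost surely. Multiply the second equation by $B$ and take the trace. The result contradicts Lemma 2$(ii)$ unless $G=c\,\I$ for some $c>0$.

An elliptical law gives zero mass to hyperplanes, and the empirical laws converge weakly to it almost surely. By Lemma 1, $\widetilde V_n$ is relatively compact and all its limit points are proportional to $V$. Hence $\widetilde T_n\to T$.

Now let $g$ be strictly increasing on $[0,t_0]$, and write $Y=m+R'U$ with $R'=R/\sqrt c$. If $m\neq0$, Lemma 2$(i)$ gives $R'>\|m\|$ and $g(R'-\|m\|)=g(R'+\|m\|)$ almost surely. This forces $R'-\|m\|\geq t_0$. Then $\|Y\|>t_0$ almost surely, contrary to the third equation of (\ref{eq}). So $m=0$, and that equation determines $c$. \hfill$\square$

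\section{Proof of Theorem 3.2}

\subsection{Preliminary lemmas}

\noindent Let $\mathcal D$ be the set of positive definite operators of determinant one, $\sigma_r$ the law of $rU$, and $\Gamma_\tau=N(0,\tau^2\I)$. For a law $Q$ and a nonempty set $\mathcal C\subset\mathcal D$, put
\[
\Lambda_Q(A,m)=\int\xi(\|Ax+m\|)\,dQ(x),\qquad
J_{\mathcal C}(Q)=\inf_{C\in\mathcal C,\ m\in\mathcal X}\Lambda_Q(C,m).
\]
Let $N_j$ be a primitive of $t^{-j}$ on $(0,\infty)$. On any interval, $t^j\psi(t)$ is nondecreasing if and only if $\xi$ is a convex function of $N_j$. For $A\in\mathcal D$ and $\|m\|<r$,
\begin{equation}\label{means}
\E\,N_{q+1}(r\|AU\|)=N_{q+1}(r),\qquad \E\,N_{q-1}(\|rU+m\|)=N_{q-1}(r).
\end{equation}
The first identity says that $\E\|AU\|^{-q}=1$. It follows by computing the volume of $\{\|Ax\|\leq1\}$ in polar coordinates, and is the normalization of the angular Gaussian density \cite{tyler}. The second is Newton's shell theorem.

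\bigskip

\noindent\textbf{Lemma 3.} \textit{If $(a)$ fails, then $\Lambda_{\sigma_r}(A,0)<\xi(r)$ for some $r>0$ and $A\in\mathcal D$. If $(b)$ fails, then $\Lambda_{\sigma_r}(\I,m)<\xi(r)$ for some $r\in(0,t_0)$ and $m\in\mathcal X$.}

\medskip

\noindent\textit{Proof.} Take $j=q+1$ in the first case and $j=q-1$ in the second. Since convexity fails, some function $\zeta=\xi-\alpha-\beta N_j$ vanishes at the ends of an interval $[t_1,t_2]$ of the relevant range and has a positive maximum on it. Let $r$ be its largest maximizer there.

Put $W=r\|AU\|$ with $A\neq\I$ close to $\I$ in the first case, and $W=\|rU+m\|$ with $m\neq0$ small in the second. Then $W\in[t_1,t_2]$ and $\mathbb P(W>r)>0$. By (\ref{means}), $\E\,\xi(W)-\xi(r)=\E\,\zeta(W)-\zeta(r)<0$. \hfill$\square$

\bigskip

\noindent\textbf{Lemma 4.} \textit{Let $Q$ be a spherical law with moments of all orders, possibly with an atom at $0$. Suppose that, for some $A\in\mathcal D$ and $m\in\mathcal X$,}
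\begin{equation}\label{gap}
\Lambda_Q(A,m)<\min\big(b_0,J_{\mathcal C}(Q)\big).
\end{equation}
\textit{Then there is a regular law $P$ with $\Lambda_P(A,m)<b_0<J_{\mathcal C}(P)$. No solution at $P$ has $G^{-1/2}$ proportional to a member of $\mathcal C$.}

\medskip

\noindent\textit{Proof.} Choose $\lambda\in(0,1)$ with $1-\lambda$ slightly larger than $(1-b_0)/(1-\Lambda_Q(A,m))$. Then
\begin{equation}\label{lam}
(1-\lambda)\Lambda_Q(A,m)+\lambda<b_0<(1-\lambda)J_{\mathcal C}(Q)+\lambda .
\end{equation}
The law $P=(1-\lambda)\,Q*\Gamma_\tau+\lambda\Gamma_{1/\tau}$ is regular. As $\tau\to0$, $\Lambda_{Q*\Gamma_\tau}(A,m)\to\Lambda_Q(A,m)$. Conditioning on the Gaussian term gives $J_{\mathcal C}(Q*\Gamma_\tau)\geq J_{\mathcal C}(Q)$. Finally, $J_{\mathcal C}(\Gamma_{1/\tau})\to1$, because the volume of $\{\|Cx+m'\|\leq c\}$ does not depend on $C\in\mathcal D$ or $m'$, while the density of $\Gamma_{1/\tau}$ tends uniformly to $0$. So (\ref{lam}) gives the first claim for small $\tau$.

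It follows that $(-A^{-1}m,A^{-2})$ is feasible, with determinant one. If $G^{-1/2}=sC$ with $C\in\mathcal C$ and $\det G\leq1$, then $s\geq1$ and $L_P(\mu,G)\geq J_{\mathcal C}(P)>b_0$. This proves the second claim. \hfill$\square$

\bigskip

\noindent\textbf{Lemma 5.} \textit{If $A\in\mathcal D$ and $\Lambda_{\sigma_r}(A,0)<\inf_{C\in\mathcal C}\Lambda_{\sigma_r}(C,0)$, then $Q=(1-\varepsilon)\delta_0+\varepsilon\sigma_r$ satisfies (\ref{gap}) with $m=0$ for all small $\varepsilon>0$.}

\medskip

\noindent\textit{Proof.} We have $\Lambda_Q(A,0)=\varepsilon\Lambda_{\sigma_r}(A,0)\leq\varepsilon$. Let $2\eta$ be the gap in the hypothesis. Since $\xi$ is Lipschitz, there is $\delta>0$, independent of $\varepsilon$, such that $\Lambda_Q(C,m')\geq\Lambda_Q(A,0)+\varepsilon\eta$ for $C\in\mathcal C$ and $\|m'\|\leq\delta$. For $\|m'\|>\delta$ we have $\Lambda_Q(C,m')\geq(1-\varepsilon)\xi(\delta)$. It suffices to take $\varepsilon<b_0$ with $\varepsilon<(1-\varepsilon)\xi(\delta)$. \hfill$\square$

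\medskip

When only $(b)$ fails, Lemma 3 shows that the centre can be wrong. A wrong centre would be harmless for MSLCA if the shape remained right. The next lemma shows that, after a perturbation of the law, it does not.

\bigskip

\noindent\textbf{Lemma 6.} \textit{If $(a)$ holds and $(b)$ fails, then (\ref{gap}) holds with $\mathcal C=\{\I\}$ for some regular law $Q$ and some $(A,m)$.}

\medskip

\noindent\textit{Proof.} Let $e_1$ be the first coordinate vector and $H=\operatorname{diag}(1,-1,0,\dots,0)$. For a spherical law $Q$ and real $x$, put
\[
\phi_Q(x)=\Lambda_Q(\I,xe_1),\qquad
\chi_Q(x)=\frac{\partial}{\partial s}\Lambda_Q(e^{sH},xe_1)\Big|_{s=0}.
\]
The function $\phi_Q$ is even, tends to $1$ at infinity, and has infimum $J_{\{\I\}}(Q)$.

Take $r$ from Lemma 3, and let $Q_0$ be the convolution of $\sigma_r$ with a Gaussian law of small variance. The corresponding functions $\phi_0,\chi_0$ satisfy $\min\phi_0<\phi_0(0)<b_0$. They are real analytic. Indeed, if $h_0$ is the density of $Q_0$, they are convolutions of a bounded function with $h_0(y)$ and with $-\langle Hy,\nabla h_0(y)\rangle$, and both kernels extend to entire functions with Gaussian decay in horizontal strips. Let $x_0>0$ be the smallest nonnegative minimizer of $\phi_0$.

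Write $\phi_\tau,\chi_\tau$ for the functions of $\Gamma_\tau$, $\tau>0$. Reflecting the first coordinate in
\[
\phi_\tau'(x)=\E\big[\psi(\|Z\|)Z_1/\|Z\|\big],\qquad Z\sim N(xe_1,\tau^2\I),
\]
shows that $\phi'_\tau(x)>0$ for $x>0$. Consider $Q=(Q_0+\varepsilon\Gamma_\tau)/(1+\varepsilon)$, with $\varepsilon$ so small that $J_{\{\I\}}(Q)<b_0$ whatever $\tau$ is. Let $x_\varepsilon\geq0$ minimize $\phi_0+\varepsilon\phi_\tau$. Since $\phi_\tau'>0$ and $\phi_0'(x_0)=0$, we have $x_\varepsilon<x_0$. Since $\phi_0(x_\varepsilon)\leq\phi_0(x_0)+\varepsilon$, we have $x_\varepsilon\to x_0$ as $\varepsilon\to0$.

If $\chi_Q(x_\varepsilon)\neq0$ for some such $\varepsilon$ and $\tau$, then (\ref{gap}) holds for $(e^{sH},x_\varepsilon e_1)$ with a small $s$ of suitable sign, and we are done. Suppose not. Then both $\phi_0'+\varepsilon\phi_\tau'$ and $\chi_0+\varepsilon\chi_\tau$ vanish at $x_\varepsilon$, so that
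\[
\frac{\chi_0(x_\varepsilon)}{\phi_0'(x_\varepsilon)}=\frac{\chi_\tau(x_\varepsilon)}{\phi_\tau'(x_\varepsilon)}\longrightarrow\frac{\chi_\tau(x_0)}{\phi_\tau'(x_0)}\qquad(\varepsilon\to0).
\]
The function $\chi_0/\phi_0'$ is meromorphic near $x_0$, so the limit does not depend on $\tau$. As $\tau\to0$, $\chi_\tau(x_0)=O(\tau)$ and $\phi_\tau'(x_0)\to\psi(x_0)$, which is positive by $(a)$ and $(\mathscr B_3)$. The limit is therefore $0$. With $\pi(y)=y_1^2-y_2^2$, differentiation of the Gaussian density now gives
\[
0=\tau^2\chi_\tau(x_0)=\int\xi(\|y+x_0e_1\|)\,\pi(y)\,d\Gamma_\tau(y)\qquad\text{for all }\tau>0.
\]
By polar coordinates and uniqueness of the Laplace transform,
\begin{equation}\label{zero}
k(s):=\E\big[\big(1-\xi(\|sU+x_0e_1\|)\big)\,\pi(U)\big]=0\qquad\text{for all }s>0.
\end{equation}

We show that (\ref{zero}) is impossible. Write $k(s)=\int_0^\infty k_t(s)\psi(t)\,dt$, where
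\[
k_t(s)=\E\big[\pi(U)\,\mathbf 1\{\|sU+x_0e_1\|<t\}\big].
\]
We have $|k_t|\leq1$, and $k_t(s)=0$ unless $|t-x_0|\leq s\leq t+x_0$. As $\log\big((t+x_0)/|t-x_0|\big)$ is integrable against $\psi(t)\,dt$, Fubini's theorem applies to $\int k(s)\,ds/s$.

For $t<x_0$, the function $\pi(y)\|y\|^{-q-2}$ is harmonic on the ball $\|y+x_0e_1\|<t$. The mean value property gives $\int k_t(s)\,ds/s=(t/x_0)^q/q$.

For $t>x_0$, this ball contains the origin, and its radial function $\varrho$ satisfies $\varrho(u)\varrho(-u)=t^2-x_0^2$. Since $\pi$ is even and $\E\,\pi(U)=0$, we get $\int k_t(s)\,ds/s=\E[\pi(U)\log\varrho(U)]=0$.

Consequently
\[
\int_0^\infty k(s)\,\frac{ds}{s}=\frac1q\int_0^{x_0}(t/x_0)^q\,\psi(t)\,dt>0,
\]
which contradicts (\ref{zero}). \hfill$\square$

\subsection{Proof of the theorem}

\noindent Take $\mathcal C=\{\I\}$. Condition (\ref{gap}) follows from Lemmas 3 and 5 if $(a)$ fails, and from Lemma 6 otherwise. Lemma 4 gives a regular law $P$ at which no solution has $G$ proportional to $\I$.

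By Lemma 1, every subsequence of $\widetilde V_n$ has a further subsequence that converges in distribution. The limit has an orthogonally invariant law, carried by the operators $G$ of the solutions at $P$. Fix such a $G$, and let $(u,v)$ be a uniform orthonormal pair. Almost surely $u$ is not an eigenvector of $G$, and hence almost surely $\langle Gu,v\rangle\neq0$. So the $(1,q)$ entry of the limit is almost surely nonzero. The coordinates $1$ and $q$ belong to different sets. Every limit law of $\widetilde S_n$ is therefore carried by $(0,\infty)$. \hfill$\square$

\section{Proof of Theorem 3.3}

\noindent$(i)$. Sufficiency is Theorem 3.1. Conversely, Theorem 3.2 gives $(a)$, so that $c_0=\infty$, and it gives $(b)$ for every $t_0>0$. For $q\geq3$, (\ref{ex1}) is an example. For $q=2$, the condition implies $\psi(t)\geq c/t$ for some $c>0$ and all large $t$, so $\xi$ would be unbounded.

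\medskip

\noindent$(ii)$. Lemma 1 remains true with $\mu$ fixed, by the same proof. Take $\mu_0=0$ and $V=\I$. If $(a)$ holds, (\ref{means}) and Jensen's inequality give $\E\,\xi(r\|AU\|)\geq\xi(r)$ for all $r>0$ and $A\in\mathcal D$. For $A\neq\I$, the support of $\|AU\|$ is a nondegenerate interval. Equality for every $r$ would then make $\xi$ an affine function of $t^{-q}$ on $(0,\infty)$, which $(\mathscr B_2)$ excludes. So the inequality is strict on a nonempty open set of radii.

When the density is positive, an operator $G$ that is not proportional to $\I$ thus gives a larger $L_P$ than the multiple of $\I$ with the same determinant. It cannot be a solution, and Lemma 1 gives consistency.

If $(a)$ fails, the competitor supplied by Lemmas 3--5 has $m=0$. The proof of Theorem 3.2 therefore applies unchanged. \hfill$\square$

\section{Proof of Theorem 3.4}

\noindent Fix $M>1$, and let $\mathcal C$ consist of the members of $\mathcal D$ with condition number at most $M$. For $C\in\mathcal C$ we have $\|CU\|\geq1/M$, so
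\[
1-\Lambda_{\sigma_r}(C,0)\leq1-\xi(r/M)=o(r^{-q})\qquad(r\to\infty).
\]
Choose $c>0$ with $\xi(2c)<1$. Let $A\in\mathcal D$ be diagonal, with first entry $c/r$ and all other entries $(r/c)^{1/(q-1)}$. Then $r\|AU\|\leq2c$ whenever the vector of the last $q-1$ coordinates of $U$ has norm at most $(c/r)^{q/(q-1)}$. This event has probability of exact order $r^{-q}$. Hence the hypothesis of Lemma 5 holds for large $r$.

By Lemma 4, there is a regular law at which every solution has $G$ with condition number greater than $M^2$. By Lemma 1, almost surely the same holds for $\widetilde V_n$ when $n$ is large.

Let $u$ and $v$ be orthonormal eigenvectors of $\widetilde V_n$ for its smallest and largest eigenvalues, and let $\Pi_k$ be the orthogonal projector onto the $k$-th set. Since $\widetilde V_n-\lambda_{\max}vv^\top$ is nonnegative definite, for large $n$
\[
1+\widetilde\rho_{q.n}\leq\frac{\langle u,\widetilde V_nu\rangle}{\sum_k\langle\Pi_ku,\widetilde V_n\Pi_ku\rangle}\leq\frac{1}{M^2\langle\Pi_1u,v\rangle^2}.
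\]
By orthogonal invariance, $(u,v)$ can be taken to be a uniform orthonormal pair. Then $\langle\Pi_1u,v\rangle$ is almost surely nonzero, and its law depends only on $p_1$ and $q$. It remains to choose $M$ with $\mathbb P\big(M^2\langle\Pi_1u,v\rangle^2>1/\varepsilon\big)\geq1-\varepsilon$. \hfill$\square$

\section{Proof of Theorem 4.1}

\noindent Rescale $V$ and $R$ so that $\E\,\xi(R)=b_0$, and put $Z^{(i)}=V^{-1/2}(X^{(i)}-\mu_0)=R^{(i)}U^{(i)}$. Write
\[
\widetilde\mu_n=\mu_0+V^{1/2}m_n,\qquad \widetilde V_n=e^{-2s_n}V^{1/2}e^{-2H_n}V^{1/2},
\]
with $H_n$ symmetric and of trace zero. By Theorem 3.1 and Lemma 1, $(m_n,H_n,s_n)\to0$ almost surely.

Let $\ell_n(m,H,s)=n^{-1}\sum_i\xi\big(e^s\|e^H(Z^{(i)}-m)\|\big)$ and $\ell=\E\,\ell_n$. The estimator solves
\begin{equation}\label{system}
\nabla_m\ell_n=0,\qquad\nabla_H\ell_n=0,\qquad\ell_n-b_0=0.
\end{equation}
The summands are $C^2$ in the parameters. Their first two derivatives are bounded near $0$, uniformly in $Z^{(i)}$, because $\psi'$, $\psi/t$, $t\psi$ and $t^2\psi'$ are bounded.

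By symmetry, $\nabla_m\ell(0,H,s)=0$ and $\nabla_H\ell(0,0,s)=0$. So the population version of (\ref{system}) holds at $0$, and its Jacobian there is block diagonal. Using
\[
\|e^Hu\|=1+\langle u,Hu\rangle+\langle u,H^2u\rangle-\tfrac12\langle u,Hu\rangle^2+O(\|H\|^3)
\]
for unit $u$, together with $\E\langle U,HU\rangle^2=2\tr H^2/(q(q+2))$, we find that its three blocks are the identity multiplied by
\[
\frac1q\,\E\Big[\psi'(R)+(q-1)\frac{\psi(R)}{R}\Big],\qquad \frac{2\gamma}{q(q+2)},\qquad \E[R\psi(R)],
\]
where $\gamma=\E[R^2\psi'(R)+(q+1)R\psi(R)]$.

The first number is positive, because its integrand is nonnegative and is positive on $\{R\leq t_0\}$, an event of positive probability since $\E\,\xi(R)=b_0$. The other two are positive because $\gamma\geq2\,\E[R\psi(R)]>0$. A Taylor expansion of (\ref{system}), with the uniform law of large numbers for its Jacobian, now yields
\[
-2\sqrt n\,H_n=\frac{q(q+2)}{\gamma\sqrt n}\sum_{i=1}^nR^{(i)}\psi(R^{(i)})\Big(U^{(i)}U^{(i)\top}-\frac{\I}{q}\Big)+o_P(1).
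\]
Since $\widetilde T_n=\T(V^{1/2}e^{-2H_n}V^{1/2})$, the central limit theorem and the delta method give the first claim.

The eigenvalues of $\I+\T(G)$ are those of $f(G)^{-1}G$, so they are unchanged by block diagonal congruence. Under $\mathscr H_0$, therefore,
\[
n\widetilde S_n=\tfrac n2\tr\T(e^{-2H_n})^2=\sum\big(2\sqrt n\,(H_n)_{jl}\big)^2+o_P(1),
\]
where the sum runs over the $d$ pairs $j<l$ of coordinates in different sets. The products of two distinct coordinates of $U$ are uncorrelated, with variance $1/(q(q+2))$. Hence $n\widetilde S_n$ converges in distribution to $\kappa\chi^2_d$, where $\kappa=q(q+2)\E[R^2\psi(R)^2]/\gamma^2$. The summands of $\widehat\kappa_n$ are bounded and continuous in the parameters, so $\widehat\kappa_n\to\kappa$ almost surely. \hfill$\square$

\section{Proof of Theorem 4.2}

\noindent We may take $\mu_{0k}=0$ and $V_k=\I$ for all $k$. The law of $X$ gives zero mass to hyperplanes. Let $(\mu,G)$ be a root, and write $X=(X_1,X'')$ and $\mu=(\mu_1,\mu'')$. The equations (\ref{eq}) are unchanged if $G^{-1/2}$ is replaced by any $A$ with $A^\top A=G^{-1}$. Choose $A$ block upper triangular with $A_{11}$ positive definite. Then $Y=(Y',Y'')$, where
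\[
Y''=A_{22}(X''-\mu''),\qquad Y'=m+R_1A_{11}U_1,\qquad m=A_{12}(X''-\mu'')-A_{11}\mu_1 .
\]
Condition on $(R_1,X'')$. Put $B=A_{11}^{-2}$ and $\omega(t)=w(z)$, where $z=(t^2+\|Y''\|^2)^{1/2}$. Almost surely $Y''\neq0$, so
\[
t^{p_1}\omega(t)=(t/z)^{p_1}\,z^{p_1-1}\psi(z)
\]
is strictly increasing in $t$. Thus Lemma 2 applies to $Y'$ in dimension $p_1$.

The vector $m$ is an affine function of $Y''$, so (\ref{eq}) implies $\E[w(\|Y\|)\langle Bm,Y'\rangle]=0$. By Lemma 2$(i)$, $m=0$ almost surely. This means that $A_{12}=0$ and $\mu_1=0$. By (\ref{eq}) again, $\E[w(\|Y\|)Y'Y'^\top]$ is proportional to the identity. Lemma 2$(ii)$ shows that $B$ is as well.

The same argument applies to every set, which gives the stated form of the root. In particular $\T(G)=0$ for every solution, and Lemma 1 gives $\widetilde T_n\to0$ almost surely. \hfill$\square$

\end{document}
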